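\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\net}{\mathsf{net}}
\newcommand{\flip}{\mathsf{flip}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\change}{\mathsf{change}}
\newcommand{\ip}{\mathsf{ip}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\pw}{\operatorname{pw}}
\newcommand{\sketch}{\noindent\emph{Proof sketch.} }

\title{Eliminating Intersection from Mental Programs:\\
Exponential Lower Bounds and Tight Trade-Offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Succinct models for Dynamic Epistemic Logic describe accessibility relations by
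mental programs, which combine assignments and tests by choice, sequence and
intersection. Every relation can be written without intersection and without
fresh variables, but the price of doing so was not known.

We show that the price is exponential. There are two intersection-free programs
of polynomial length over $n$ variables whose intersection needs length
$\Omega(2^{n-k}/n^4)$ as an intersection-free program with $k$ fresh variables.
Polynomial length therefore requires $n-O(\log n)$ fresh variables, and $n$
suffice. The bound also holds with iteration, converse and arbitrary tests, and
hence for the Dynamic Logic of Propositional Assignments. We then lift the
rectangle method from decision diagrams to intersection-free programs. For a
relation associated with any binary linear code, this determines the optimal
length for every $k$ up to a polynomial factor. As consequences, translating
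CNFs into intersection-free programs over the same variables can take
exponential length, and translating Sentential Decision Diagrams can take length
$n^{\Omega(\log n)}$. All bounds are unconditional. They do not cover
equivalence relations or programs with unrestricted intersection.
\end{abstract}

\section{Introduction}

An agent that plans or communicates has to keep track of what other agents know.
Dynamic Epistemic Logic (DEL)~\cite{DELbook} describes such knowledge by Kripke
models and describes communication by operations on them. A model checker can
then test whether a protocol or a plan reaches its goal.

With $n$ propositional variables a Kripke model may have $2^n$ worlds and $4^n$
edges per agent, so its relations must be stored in compressed form. Two formats
have received most attention:
\begin{itemize}
\item Symbolic structures~\cite{SymDEL} store a Binary Decision Diagram
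  (BDD)~\cite{Bryant} that reads two states and decides whether they are related.
\item Succinct models~\cite{CS17} store a mental program that turns the first
  state into the second. Apart from intersection, its operators come from the
  Dynamic Logic of Propositional Assignments (DL-PA)~\cite{DLPA}.
\end{itemize}

Behnke, Gattinger, Ghosh and Wang~\cite{BGGW} compare these formats. They observe
that every relation has a mental program, and both their proof of this and their
translation from BDDs use neither intersection nor fresh variables. They also
point to a possible weakness of programs: the state is the only memory, so there
seems to be no room to compute anything without destroying it. On this basis they
conjecture an exponential lower bound for translating BDDs. The conjecture itself
is too strong, for a simple reason given in Section~\ref{sec:net}. But it raises
two basic questions. Can a lack of memory be proved to make programs long? And is
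intersection, which lets two computations start from the same state, more than
an abbreviation?

\begin{example}\label{ex:counters}
A state consists of $m$ counters modulo $4$. Agent A considers it possible that
any set of counters has advanced by one step. Agent B knows only whether the sum
of the counters is even. Both relations have short programs. Their intersection,
which describes the distributed knowledge of A and B, advances an even number of
counters. To write it without intersection we can visit the counters in turn and
keep the parity in one fresh variable.

Now let B know the parities of many overlapping groups of counters. The same
method needs one fresh variable for each group that has been entered but not
finished. We will see that, once the order and the basis of parity checks are
chosen optimally, no intersection-free program does essentially better: up to a
polynomial factor, each missing variable doubles the length.
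\end{example}

We answer both questions positively. Our main result, Theorem~\ref{thm:main},
gives a relation defined by a single intersection of two short programs such that
every program $\pi$ for it satisfies
\[
  \log_2|\pi| + k + \ell \;\ge\; n - 4\log_2 n - 8 .
\]
Here $k$ is the number of fresh variables, and $\ell$ is the largest number of
variables written by both sides of an intersection in $\pi$. Each of the three
terms alone can meet this bound up to $O(\log n)$. Table~\ref{tab:overview} lists
this result together with those obtained from our second tool, a lifting theorem.

\begin{table}[h]
\centering
\begin{tabular}{l|lll}
Relation given by & Length for $k=0$ & $k$ for polynomial length & Result\\
\midrule
intersection of two programs & $2^n$ & $n-O(\log n)$ & Theorem~\ref{thm:main}\\
complement of a program & $2^n$ & $n-O(\log n)$ & Theorem~\ref{thm:main}\\
binary code of trellis width $w$ & $2^w$ & $w-O(\log n)$ & Theorem~\ref{thm:codes}\\
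CNF of linear size & $2^{\Theta(n)}$ & $\Theta(n)$ & Corollary~\ref{cor:cnf}\\
SDD of polynomial size & $n^{\Theta(\log n)}$ & $\Theta(\log^2 n)$ & Corollary~\ref{cor:sdd}
\end{tabular}
\caption{Optimal intersection-free programs for the families of relations
constructed below. Lengths are given up to factors polynomial in $n$.}
\label{tab:overview}
\end{table}

Apart from counting arguments, we know of no earlier unconditional exponential
lower bound for these programs. Eliminating intersection is known to be expensive
for regular expressions~\cite{GN}, but there the set of traces must be preserved,
whereas a program only has to preserve their endpoints. Closest in spirit is the
work of Cook et al.~\cite{inplace} on computing functions in place. They show
under cryptographic assumptions that some logspace functions cannot be computed
in place, and that an unconditional proof would separate $\mathsf{L}$ from
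$\mathsf{NP}$. We avoid this obstacle because a relation can have many more pairs
than there are states. To exploit this we use rectifier networks~\cite{JS}, which
have been connected to regular expressions and automata before~\cite{CILS}.

Section~\ref{sec:net} turns programs into networks, and Section~\ref{sec:one}
proves the main result. Section~\ref{sec:lift} contains the lifting theorem and
its applications, and Section~\ref{sec:concl} lists open problems. Three longer
proofs are given in full in the appendix. We first fix the languages.

\begin{definition}
Let $V$ be a vocabulary of $n$ variables. A \emph{state} is a subset of $V$, also
viewed as a vector in $\F_2^n$. \emph{Mental programs} are given by
\[
 \pi ::= p\leftarrow\top \mid p\leftarrow\bot \mid \beta? \mid \pi\cup\pi
        \mid \pi;\pi \mid \pi\cap\pi
\]
with $p\in V$ and $\beta$ a Boolean formula. Each program denotes a relation
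$R_\pi$ on states. An assignment sets $p$ and keeps all other variables, $\beta?$
is the identity on the states satisfying $\beta$, and the three operators denote
union, composition and intersection. Assignments have length $1$, a test has the
length of its formula, and each operator adds the lengths of its arguments.
\end{definition}

We use the following intersection-free abbreviations:
\[
 \flip(p) := (p?;p\leftarrow\bot)\cup(\lnot p?;p\leftarrow\top),
 \qquad
 \add(p,\beta) := (\beta?;\flip(p))\cup\lnot\beta? .
\]
Moreover, $\change(X)$ runs $p\leftarrow\top\cup p\leftarrow\bot$ for each
$p\in X$. Our lower bounds hold for a much larger language.

\begin{definition}
\emph{Extended programs} may also use iteration $\pi^*$, of length $|\pi|+1$, and
converse $\pi^{-1}$, of length $|\pi|$. They may contain a test $X?$ for any set
$X$ of states and an update $[f]$ for any function $f$ from states to states,
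each of length $1$.

An assignment \emph{writes} its variable, an update writes all variables, a test
writes none, and a compound program writes what its parts write. The
\emph{scope} of $\pi$ is the largest number of variables written by both $\rho_1$
and $\rho_2$ in a subprogram $\rho_1\cap\rho_2$. It is $0$ if $\pi$ is
intersection-free.
\end{definition}

In particular, every DL-PA program is an extended program of scope $0$.

\begin{definition}
Let $R\subseteq\cP(V)\times\cP(V)$ and let $\pi$ be a program over a vocabulary
$U$. We say that $\pi$ \emph{encodes} $R$ if $V\subseteq U$ and
$R=R_\pi\cap(\cP(V)\times\cP(V))$. More generally, $\pi$ \emph{represents} $R$ if
there are partial maps $d_0,d_1$ from $\cP(U)$ to $\cP(V)$ such that
\[
 R=\{(d_0(s),d_1(t)) \mid (s,t)\in R_\pi \text{ and both values are defined}\}.
\]
If $|U|=n+k$, we say that $\pi$ uses $k$ \emph{fresh variables}.
\end{definition}

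The programs in Sections~\ref{sec:one} and~\ref{sec:lift} encode their relations,
while the lower bounds apply to every representation. This includes bisimilar
models. Let $M$ have the worlds $\cP(V)$ and the relation $R$, and suppose that
each world of $M$ is bisimilar, with respect to $V$, to some world of a succinct
model with program $\pi$. Define $d_0(s)=d_1(s)=s\cap V$ on the worlds $s$ that
are bisimilar to a world of $M$. By the forth and back conditions, $\pi$
represents $R$.

\section{Mental Programs and Rectifier Networks}\label{sec:net}

\begin{definition}
A \emph{network} for $R$ is a finite directed graph, possibly with cycles, with
distinct vertices $\mathsf{in}(x)$ and $\mathsf{out}(x)$ for all states $x$. No
edge enters a \emph{source} $\mathsf{in}(x)$, no edge leaves a \emph{sink}
$\mathsf{out}(y)$, and there is a path from $\mathsf{in}(x)$ to $\mathsf{out}(y)$
iff $(x,y)\in R$. Let $\net(R)$ be the least number of edges in a network for $R$.
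\end{definition}

For extended programs of scope $0$, this classical measure is, up to a constant,
the least possible product of the length and the number of states.

\begin{theorem}\label{thm:net}
If an extended program $\pi$ over $U$ of scope $\ell$ represents $R$, then
\[
 \net(R)\le 4\,|\pi|\,2^{|U|+\ell}.
\]
Conversely, every nonempty $R$ is represented by an intersection-free extended
program with $|\pi|\,2^{|U|}\le 24\,\net(R)$.
\end{theorem}

\begin{proof}
Call assignments, tests, updates, intersections and their converses \emph{basic}.
Push all converses inwards until they reach basic programs. The program
$\rho_1\cap\rho_2$ can only change variables written by both sides. Hence every
basic subprogram denotes at most $2^{|U|+\ell}$ pairs.

Start with one edge labelled $\pi$ from a start node to an end node, and repeat
the following replacements. An edge labelled $\rho_1\cup\rho_2$ becomes two
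parallel edges. An edge labelled $\rho_1;\rho_2$ becomes a path through a new
node. An edge labelled $\rho^*$ becomes a path of two $\top?$-edges through a new
node that carries a $\rho$-loop. At each stage $R_\pi$ is the union, over all
walks from start to end, of the composition of their labels. We finish with at
most $2|\pi|$ edges, all with basic labels.

The network has a vertex $(u,s)$ for each node $u$ and each $s\subseteq U$. For
every edge from $u$ to $v$ with label $\rho$ and every $(s,t)\in R_\rho$, it has
an edge from $(u,s)$ to $(v,t)$. Add edges from $\mathsf{in}(d_0(s))$ to
$(\text{start},s)$ and from $(\text{end},t)$ to $\mathsf{out}(d_1(t))$ wherever
these are defined. This is a network for $R$ with at most
$2|\pi|2^{|U|+\ell}+2\cdot2^{|U|}$ edges.

For the converse, identify the edges and non-isolated vertices of an optimal
network with distinct states over some $U$ with $2^{|U|}\le 6\,\net(R)$. Let $E$
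be the set of edge states. The program
$([\mathrm{tail}]^{-1};E?;[\mathrm{head}])^*$ has length $4$ and denotes
reachability between vertices. Let $d_0$ and $d_1$ decode the sources and sinks.
\end{proof}

For a vertex $v$, let $X_v$ be the set of states whose source reaches $v$, and
let $Y_v$ be the set of states whose sink is reached from $v$. Then
$X_v\times Y_v\subseteq R$. Along a path the sets $X_v$ increase and the sets
$Y_v$ decrease. An edge $e=(u,v)$ has the rectangle
$K_e:=X_u\times Y_v\subseteq R$, which contains $(x,y)$ whenever some path from
$\mathsf{in}(x)$ to $\mathsf{out}(y)$ uses $e$. The next lemma is due to
Nechiporuk (see~\cite{JS}). We include its proof because we allow cycles.

\begin{lemma}\label{lem:nech}
Let $\tau\ge2$. If $R$ contains no $X\times Y$ with $|X|=|Y|=\tau$, then
$\net(R)\ge|R|/\tau^2$.
\end{lemma}

\begin{proof}
Take a path $v_0,\dots,v_h$ for $(x,y)\in R$. Let $j<h$ be maximal with
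$|X_{v_j}|<\tau$; it exists because $|X_{v_0}|=1$. Either $v_{j+1}$ is the sink or
$|X_{v_{j+1}}|\ge\tau$, and in both cases $|Y_{v_{j+1}}|<\tau$. So $R$ is covered
by rectangles $K_e$ with fewer than $\tau^2$ elements each.
\end{proof}

Some restriction on intersection is unavoidable with present techniques. Let
$\varphi$ be a formula in negation normal form over $V$ and a primed copy $V'$.
Replace each unprimed literal or constant $\lambda$ by $\lambda?;\change(V)$,
each primed literal $\lambda'$ by $\change(V);\lambda?$, and $\land,\lor$ by
$\cap,\cup$. This gives a program of length $O(n|\varphi|)$ for the relation
defined by $\varphi$. A superpolynomial bound for unrestricted scope would thus
be a superpolynomial bound on formula size. Moreover, a BDD with $s$ nodes has a
formula of size $s^{O(\log s)}$, obtained by recursively guessing the midpoint of
an accepting path. So the exponential blow-up conjectured in~\cite{BGGW} cannot
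occur once $|V|$ counts towards the input size, and we must look for hard
relations elsewhere.

\section{Eliminating One Intersection}\label{sec:one}

We need two relations with short programs whose intersection is dense but
contains no large square. Both will be inner product relations, taken in two
different coordinate systems. Write $\langle x,y\rangle=\sum_i x_iy_i\in\F_2$ and
$V=\{p_1,\dots,p_n\}$.

\begin{lemma}\label{lem:ip}
For $c\in\F_2$, the relation $\{(x,y)\mid\langle x,y\rangle=c\}$ is encoded by an
intersection-free mental program $\ip_c$ over $V$ of length $O(n^2)$.
\end{lemma}

\begin{proof}
For a nonempty set $I$ of indices we define $\ip_{I,c}$ so that it relates $x$ to
$y$ iff they agree outside $I$ and $\sum_{i\in I}x_iy_i=c$. Let
$\ip_{\{i\},1}:=p_i?$ and
$\ip_{\{i\},0}:=(p_i\leftarrow\bot)\cup(\lnot p_i?;p_i\leftarrow\top)$. Split a
larger $I$ into halves $I_1,I_2$ and let
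\[
 \ip_{I,c}:=(\ip_{I_1,0};\ip_{I_2,c})\cup(\ip_{I_1,1};\ip_{I_2,c+1}).
\]
The length is $O(4^{\lceil\log_2 n\rceil})$.
\end{proof}

The second coordinate system must destroy affine structure and must itself be
computable without fresh variables. Let $\dim X$ be the dimension of the affine
hull of $X\subseteq\F_2^n$. The idea of removing the rectangles of the inner
product by evading subspaces goes back to the Ramsey graphs of Pudl\'ak and
R\"odl~\cite{PR}.

\begin{lemma}\label{lem:perm}
For every $n\ge3$ there is a permutation $g$ of $\F_2^n$ such that
\begin{enumerate}
\item $g$ and $g^{-1}$ are encoded by intersection-free mental programs $\gamma$
  and $\bar\gamma$ over $V$ of length $O(n^8\log n)$, and
\item every set $X$ of $4n^2$ states satisfies $\dim X+\dim g(X)>n$.
\end{enumerate}
\end{lemma}

\sketch We add to each variable in turn a random short formula in the other
variables. Any $\tau=4n^2$ distinct states then have prescribed images with
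probability at most $\tau^{\tau/2}2^{-n\tau}$. This is small enough for a union
bound over pairs of subspaces. The full proof is in the appendix.

\medskip
We can now prove the main result.

\begin{theorem}\label{thm:main}
For every $n\ge3$ there are intersection-free mental programs $\pi_1,\pi_2$ over
$n$ variables, of length $O(n^8\log n)$, such that $R:=R_{\pi_1\cap\pi_2}$ has
the following properties.
\begin{enumerate}
\item Every extended program $\pi$ of scope $\ell$ that represents $R$ with $k$
  fresh variables satisfies
  \[
    |\pi|\cdot 2^{k+\ell}\;\ge\;\frac{2^n}{256\,n^4}.
  \]
\item $R$ is encoded by an intersection-free mental program of length
  $2^n n^{O(1)}$ without fresh variables, and by one of length $n^{O(1)}$ with $n$
  fresh variables.
\item The complement of $R$ is encoded by an intersection-free mental program of
  length $n^{O(1)}$ without fresh variables.
\end{enumerate}
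\end{theorem}

\begin{proof}
Take $g$ from Lemma~\ref{lem:perm} and choose $c_1,c_2\in\F_2$ such that
\[
 R=\{(x,y)\mid\langle x,y\rangle=c_1\text{ and }\langle g(x),g(y)\rangle=c_2\}
\]
has at least $4^n/4$ elements. Let $\pi_1:=\ip_{c_1}$ and
$\pi_2:=\gamma;\ip_{c_2};\bar\gamma$.

(1) Suppose that $X\times Y\subseteq R$ with $|X|=|Y|=4n^2$. For $x,\tilde x\in X$
and $y,\tilde y\in Y$ we have $\langle x+\tilde x,y+\tilde y\rangle=0$. So the
direction spaces of the two affine hulls are orthogonal, and
$\dim X+\dim Y\le n$. Likewise $\dim g(X)+\dim g(Y)\le n$. But by
Lemma~\ref{lem:perm} these four dimensions add up to more than $2n$. Hence there
is no such square, and Lemma~\ref{lem:nech} and Theorem~\ref{thm:net} give
\[
 \frac{4^n}{64\,n^4}\le\net(R)\le4\,|\pi|\,2^{n+k+\ell}.
\]

(2) For a fixed $x$, use the following sequence. Test that the state is $x$ and
run $\change(V)$. Test that the inner product with the constant $x$ is $c_1$, run
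$\gamma$, test that the inner product with the constant $g(x)$ is $c_2$, and run
$\bar\gamma$. Parities have formulas of length $O(n^2)$, so the union over all $x$
has the claimed length. If a fresh copy $W$ of $V$ is available, we instead copy
$V$ to $W$, run $\pi_1$ on $V$ and $\pi_2$ on $W$, test that the results agree,
and set $W$ to false.

(3) Take $\ip_{c_1+1}\cup(\gamma;\ip_{c_2+1};\bar\gamma)$.
\end{proof}

The copying construction works for any two intersection-free programs. So in the
worst case, removing one intersection at polynomial cost takes between
$n-O(\log n)$ and $n$ fresh variables. Up to a polynomial factor, this squares
the number of states.

Part (3) shows that, for intersection-free programs, the complement operation
missing from~\cite[Table~2]{BGGW} has exponential cost. For networks, almost
maximal gaps between a matrix and its complement were known from the work of
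Katz, Jukna and Sergeev~\cite{Katz,JS,Sergeev}. Here the gap arises already from
intersecting two relations, and both are given by short programs.

\begin{corollary}
Up to a constant factor, Theorem~\ref{thm:main}(1) also holds for two
intersection-free programs of polynomial length that both denote partial orders,
and for two that both denote reflexive and symmetric relations.
\end{corollary}

\begin{proof}
Add a variable $p$ to $V$. In the first case use
$\top?\cup(\lnot p?;\pi_i;p\leftarrow\top)$. In the second use
$\top?\cup(\pi_i;\flip(p))$, noting that $R_{\pi_i}$ is symmetric. In both cases
the intersection relates $x$ to $y\cup\{p\}$ iff $(x,y)\in R$. A representation of
it with $k$ fresh variables thus gives one of $R$ with $k+1$.
\end{proof}

\section{Lifting and Trade-Offs}\label{sec:lift}

The relation of Theorem~\ref{thm:main} comes from a probabilistic argument. We
now give a general way to obtain explicit hard relations, based on the counters
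of Example~\ref{ex:counters}.

\subsection{Lifting Rectangle Bounds to Mental Programs}

\begin{definition}
Let $q=2^r$ and identify $\F_q$ with $\F_2^r$ by a linear bijection. A
\emph{block} consists of $2r$ variables and holds a pair $(a,b)\in\F_q^2$. For
$z\in\F_q$ let
\[
 \sigma_z(a,b):=(a+z,\;b+az).
\]
Let $V$ consist of $m$ blocks, so that $n=2rm$. For $z\in\F_q^m$, let $\sigma_z$
apply $\sigma_{z_i}$ to block $i$. The \emph{lift} of $C\subseteq\F_q^m$ is
$R_C:=\{(x,\sigma_z(x))\mid x\subseteq V,\ z\in C\}$.
\end{definition}

For $q=2$, the map $\sigma_z$ adds $z$ to a counter with low bit $a$ and high
bit $b$. One intersection is enough to define a lift.

\begin{lemma}\label{lem:short}
If a Boolean formula $\beta$ over $rm$ variables defines $C$, then $R_C$ is
encoded over $V$ by the intersection of two intersection-free mental programs of
length $O(|\beta|+mqr^2)$.
\end{lemma}

\begin{proof}
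For fixed $z$, the map $a\mapsto az$ is $\F_2$-linear, so applying $\sigma_z$ to a
block takes $O(r^2)$ operations $\add$ and $\flip$. The first program does this
for each block with an arbitrary $z$. The second changes all $b_i$ arbitrarily,
tests that $(b_1,\dots,b_m)\in C$, adds each $b_i$ to $a_i$, and changes all $b_i$
again. It relates two states iff the difference of their $a$-parts is in $C$.
\end{proof}

\begin{lemma}\label{lem:star}
Each $\sigma_z$ permutes $\F_q^2$, and $z$ is determined by $u$ and $\sigma_z(u)$.
If $X,Y\subseteq\F_q^2$ are nonempty and every pair in $X\times Y$ has the form
$(u,\sigma_z(u))$ for some $z$, then $|X|=1$ or $|Y|=1$.
\end{lemma}

\begin{proof}
The first two claims are immediate. The images of $(a,b)$ form the line
$\{(c,\,ac+a^2+b)\mid c\in\F_q\}$. Different pairs $(a,b)$ give different lines,
and two different lines share at most one point.
\end{proof}

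Let $[m]=\{1,\dots,m\}$ and $\bar S=[m]\setminus S$. An \emph{$S$-rectangle} is a
set $P\times Q$ with $P\subseteq\F_q^S$ and $Q\subseteq\F_q^{\bar S}$. A family
$\cS$ of subsets of $[m]$ is \emph{unavoidable} if every ordering of $[m]$ has a
possibly empty initial segment in $\cS$. A standard way to prove that $C$ has no
small BDD or read-once branching program is to show that its $S$-rectangles are
small for all $S$ in such a family~\cite{BRS,Razgon}. The same hypothesis gives a
bound for programs, although these may read and rewrite each variable many times.

\begin{theorem}\label{thm:lift}
Let $\cS$ be unavoidable and let $\mu$ be a probability distribution on $C$.
Suppose that for each $S\in\cS$, every $S$-rectangle contained in $C$ has measure
at most $\delta$. Then $\net(R_C)\ge2^n/\delta$. Hence every extended program
$\pi$ of scope $\ell$ that represents $R_C$ with $k$ fresh variables satisfies
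$|\pi|\,2^{k+\ell}\ge1/(4\delta)$.
\end{theorem}

\begin{proof}
Take a network for $R_C$ and keep only the vertices and edges that lie on a walk
from a source to a sink. For a vertex $v$ let
\[
 A_v:=\{i\mid\text{block $i$ is not constant on }X_v\},\qquad
 B_v:=\{i\mid\text{block $i$ is constant on }Y_v\}.
\]
Applying Lemma~\ref{lem:star} to the projection of $X_v\times Y_v$ to each block
gives $A_v\subseteq B_v$. The sets $A_v$ increase along paths. At a source
$A_v=\varnothing$, and at a sink $B_v=[m]$.

Call an edge $(u,v)$ \emph{marked} if $A_u\subseteq S\subseteq B_v$ for some
$S\in\cS$. We claim that every path $v_0,\dots,v_h$ from a source to a sink has a
marked edge. Order $[m]$ so that all $A_{v_j}$ are initial segments, and take an
initial segment $S\in\cS$. Let $j<h$ be maximal with $A_{v_j}\subseteq S$. If
$j+1=h$, then $S\subseteq[m]=B_{v_{j+1}}$. Otherwise
$S\subseteq A_{v_{j+1}}\subseteq B_{v_{j+1}}$. This proves the claim, so the
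rectangles $K_e$ of the marked edges cover $R_C$.

Let $e=(u,v)$ be marked, with witness $S$. All states in $X_u$ agree outside $S$,
and all states in $Y_v$ agree on $S$. Consider $(x,y)\in K_e$ with
$y=\sigma_z(x)$. By Lemma~\ref{lem:star}, the restriction $z_S$ depends only on
$x$ and determines $x$. Likewise $z_{\bar S}$ depends only on $y$ and determines
$y$. Thus $(x,y)\mapsto z$ maps $K_e$ bijectively onto an $S$-rectangle contained
in $C$.

Give the pair $(x,\sigma_z(x))$ the probability $\mu(z)/2^n$. This is a
distribution on $R_C$ in which $K_e$ has measure at most $\delta/2^n$ for each
marked $e$. So at least $2^n/\delta$ edges are marked. The last statement follows
from Theorem~\ref{thm:net}.
\end{proof}

\subsection{Trading Length for Fresh Variables}

For linear codes the lifting theorem is tight. The relevant parameter is well
known in coding theory (see~\cite{Kashyap}).

\begin{definition}
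Let $C=\ker H\subseteq\F_q^m$, and let $H_S$ consist of the columns of $H$ indexed
by $S$. Put $\lambda(S):=\rk H_S+\rk H_{\bar S}-\rk H$. The \emph{trellis width}
of $C$ is the minimum, over all orderings of $[m]$, of the largest value of
$\lambda$ on an initial segment.
\end{definition}

\begin{lemma}\label{lem:upper}
If $C$ is a linear code of trellis width $w$ and $k\ge0$, then $R_C$ is encoded
with $k$ fresh variables by an intersection-free mental program of length
$O(q^3r^2m^2)\cdot\max(1,q^w/2^k)$.
\end{lemma}

\sketch We choose $z_1,\dots,z_m$ in turn and store at most $w$ unfinished parity
checks. If the fresh variables cannot hold them, we branch on the initial values
of the last few blocks and borrow their variables. A borrowed block is no longer
needed as memory when its turn comes. The full proof is in the appendix.

\begin{theorem}\label{thm:codes}
Let $C\subseteq\F_q^m$ be a linear code of trellis width $w$. Every extended
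program $\pi$ of scope $\ell$ that represents $R_C$ with $k$ fresh variables
satisfies $|\pi|\,2^{k+\ell}\ge q^w/4$. For every $k\ge0$, the shortest
intersection-free mental program encoding $R_C$ with $k$ fresh variables has
length $\max(1,q^w/2^k)$ up to a factor polynomial in $m$ and $q$.
\end{theorem}

\begin{proof}
The family $\{S\mid\lambda(S)\ge w\}$ is unavoidable. Let $\mu$ be uniform on $C$.
For $z\in C$ we have $H_Sz_S=H_{\bar S}z_{\bar S}$, so the linear map
$z\mapsto H_Sz_S$ is constant on every $S$-rectangle in $C$. This map sends $C$
onto the intersection of the column spaces of $H_S$ and $H_{\bar S}$, which has
dimension $\lambda(S)$. Hence each such rectangle has measure at most
$q^{-\lambda(S)}$. Now apply Theorem~\ref{thm:lift} with $\delta=q^{-w}$, and
Lemma~\ref{lem:upper}.
\end{proof}

\subsection{Translating CNFs and SDDs to Mental Programs}

For a simple graph $G$, let $C_G$ be the code over $\F_q$ with one coordinate for
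each vertex and each edge, and with the equation $z_e=z_u+z_v$ for each edge
$e=uv$. Write $\pw(G)$ for the pathwidth of $G$, and $\partial S$ for the set of
vertices in $S$ that have a neighbour outside $S$. By Kinnersley's
theorem~\cite{Kinnersley}, $\pw(G)$ is the minimum, over all vertex orderings, of
the largest $|\partial S|$ for an initial segment $S$.

\begin{lemma}\label{lem:pw}
If $G$ has degree at most $\Delta$, where $\Delta\ge2$, then the trellis width $w$
of $C_G$ satisfies $\pw(G)/\Delta\le w\le\pw(G)+1$.
\end{lemma}

\sketch The coordinates are the vertices of the subdivision of $G$, where
$\lambda(S)$ and $|\partial S|$ differ by a factor of at most $\Delta$. The full
proof is in the appendix.

\medskip
So for $q=2$ and any family of graphs of bounded degree, the lifts of the codes
$C_G$ have intersection-free programs of polynomial length over $V$ exactly when
the pathwidth is $O(\log n)$. Graphs of linear pathwidth give the following.

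\begin{corollary}\label{cor:cnf}
There is an explicit family of relations on $n$ variables, each defined by a CNF
of size $O(n)$ over $V\cup V'$ and by a mental program of length $O(n)$ with one
intersection, such that every extended program of scope $\ell$ representing the
relation with $k$ fresh variables has length at least $2^{\Omega(n)-k-\ell}$.
\end{corollary}

\begin{proof}
Let $q=2$ and take $R_{C_G}$ for an explicit family of expanders $G$ of bounded
degree~\cite{HLW}. Every set $S$ containing half of the vertices, rounded down,
has $|\partial S|=\Omega(n)$. So $\pw(G)=\Omega(n)$, and Lemma~\ref{lem:pw} and
Theorem~\ref{thm:codes} give the lower bound. The program comes from
Lemma~\ref{lem:short}. For the CNF, write $z_i$ for $a_i+a_i'$. The relation is
the conjunction of $b_i'=b_i+a_iz_i$ for each block and $z_e=z_u+z_v$ for each
edge, and each of these equations has at most six variables.
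\end{proof}

Sentential Decision Diagrams (SDDs) generalise BDDs by arranging the variables in
a tree. We only need Darwiche's theorem~\cite{SDD} that a CNF with $N$ variables
whose primal graph has treewidth $t$ has an SDD of size $O(N2^t)$. Using thick
trees to obtain quasi-polynomial bounds follows Razgon~\cite{Razgon}.

\begin{corollary}\label{cor:sdd}
There is an explicit family of relations with SDDs of polynomial size over
$V\cup V'$ whose shortest intersection-free mental programs over $V$ have length
$n^{\Theta(\log n)}$. The lower bound also holds for extended programs with
$k+\ell=o(\log^2n)$.
\end{corollary}

\begin{proof}
Let $q=2^r$ and let $G$ be the complete binary tree of height $r$. Then $q\le n$
and $\log n=\Theta(r)$. This tree has pathwidth $\Theta(r)$~\cite{Bodlaender}, so
$q^w=2^{\Theta(r^2)}$ by Lemma~\ref{lem:pw}. Theorem~\ref{thm:codes} gives both
bounds for $R_{C_G}$.

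Write each equation from the previous proof as a CNF in its own variables. Each
block has $4r$ variables, counting the primed ones. We obtain a tree
decomposition by taking one bag for the block of each vertex, and between the
bags of adjacent $u,v$ one bag with the blocks of $u$, $v$ and $uv$. Its width is
below $12r$, so there is an SDD of size $O(nq^{12})$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

We have shown that a lack of memory can make programs exponentially long, and
that intersection is an essential part of the language of succinct models.
Removing a single intersection can require length $2^n/O(n^4)$ or almost twice as
many variables, even if iteration, converse and arbitrary tests are offered in
exchange. For lifts of linear codes we determined the whole trade-off between
length and fresh variables, up to factors polynomial in the number of blocks and
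the field size.

Two cases remain open. First, every equivalence relation has a network with
$2\cdot2^n$ edges, using one inner vertex per class. Our method therefore says
nothing about eliminating intersection in S5, where a lower bound would have to
use the limited strength of tests. Second, we do not know whether nested
intersections can force more than $O(n)$ fresh variables when they are eliminated
at polynomial cost.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
Let $\tau=4n^2$.

\smallskip\noindent\textbf{Step 1: short formulas with independent values.}
This step uses isolation by linear hashing~\cite{VV}, in the spirit of Razborov's
random formulas~\cite{Razborov}. Choose $\kappa$ with $2\tau\le2^\kappa<4\tau$.
For each nonempty $T\subseteq\F_2^{n-1}$ with $|T|\le\tau$, fix a point
$u_T\in T$. A matrix $M\in\F_2^{\kappa\times(n-1)}$ \emph{isolates} $T$ if
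$Mu\ne Mu_T$ for all other $u\in T$. A uniformly random $M$ fails to do so with
probability at most $(\tau-1)2^{-\kappa}<1/2$. There are at most $2^{(n-1)\tau}$
sets $T$. By a union bound, there is a list of $n\tau$ matrices such that each $T$
is isolated by one of them.

Let $\Phi$ be the list of all conditions $Mu=c$ with $M$ in this list and
$c\in\F_2^\kappa$. It has $O(n^5)$ members. Each is a conjunction of $\kappa$
parity conditions and has a formula of length $O(n^2\log n)$. For every $T$ as
above, some member of $\Phi$ holds at exactly one point of $T$. So for any $\tau$
or fewer distinct points $u$, the vectors $(\varphi(u))_{\varphi\in\Phi}$ are
linearly independent over $\F_2$. Let $h$ be the sum modulo $2$ of a uniformly
random sublist of $\Phi$. Then the values of $h$ at any $\tau$ or fewer distinct
points are independent and uniform.

\smallskip\noindent\textbf{Step 2: the permutation.}
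Take independent copies $h_1,\dots,h_n$ of $h$. Let $g_i$ add to coordinate $i$
the value of $h_i$ on the other $n-1$ coordinates, and let
$g=g_n\circ\dots\circ g_1$. This is one pass through a butterfly network. Each
$g_i$ is an involution. It is encoded by running $\add(p_i,\varphi)$ for each
summand $\varphi$ of $h_i$, since these formulas do not contain $p_i$. Composing
these programs in the two opposite orders gives $\gamma$ and $\bar\gamma$, of
length $O(n^8\log n)$.

\smallskip\noindent\textbf{Step 3: prescribed images.}
We claim that for distinct $x^1,\dots,x^\tau$ and any $y^1,\dots,y^\tau$,
\begin{equation}\label{eq:prob}
 \Pr[\,g(x^j)=y^j\text{ for all }j\,]\le\tau^{\tau/2}\,2^{-n\tau}.
\end{equation}
Coordinate $i$ is changed only by $g_i$. So the event holds iff
$h_i(u_i^j)=x_i^j+y_i^j$ for all $i$ and $j$, where $u_i^j:=(y^j_{<i},x^j_{>i})$.
We may assume that it has positive probability. Then for each $i$ the $\tau$
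points $(y^j_{<i},x^j_{\ge i})$ are distinct, as they are the images of the $x^j$
under a permutation.

Let $Z_i$ be the set of unordered pairs $j\ne l$ with $u_i^j=u_i^l$. For such a
pair, $x^j$ and $x^l$ differ in coordinate $i$ and agree in all later coordinates.
In particular no three indices share the same $u_i^j$, so $Z_i$ is a matching. The
event prescribes $h_i$ at $\tau-|Z_i|$ distinct points. Its probability is
therefore at most $2^{-n\tau+\sum_i|Z_i|}$.

It remains to show that $\sum_i|Z_i|\le\frac\tau2\log_2\tau$. We use the usual
isoperimetric induction to show that any $t\ge1$ of the indices contain at most
$\frac t2\log_2t$ pairs from the sets $Z_i$ in total. This is clear for $t=1$.
For $t>1$, let $i$ be the last coordinate on which the corresponding $x^j$ are not
all equal. It splits the indices into parts of sizes $t_0,t_1\ge1$. The only pairs
that join the two parts belong to the matching $Z_i$, so there are at most
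$\min(t_0,t_1)$ of them. By induction the total is at most
\[
 \tfrac{t_0}2\log_2t_0+\tfrac{t_1}2\log_2t_1+\min(t_0,t_1)\le\tfrac t2\log_2t.
\]
The inequality says that the binary entropy of $t_0/t$ is at least
$2\min(t_0,t_1)/t$, which holds by concavity. This proves~\eqref{eq:prob}.

\smallskip\noindent\textbf{Step 4: the union bound.}
If property (2) fails, there are affine subspaces $L_1,L_2$ with
$\dim L_1+\dim L_2\le n$ such that $g$ maps $\tau$ points of $L_1$ into $L_2$. For
fixed $L_1,L_2$ we have $|L_1||L_2|\le2^n$, so by~\eqref{eq:prob} this has
probability at most
\[
 \binom{|L_1|}{\tau}\,|L_2|^\tau\,\tau^{\tau/2}\,2^{-n\tau}
 \le\frac{\tau^{\tau/2}}{\tau!}
 \le\Bigl(\frac{\mathrm e}{\sqrt\tau}\Bigr)^{\tau}
 =\Bigl(\frac{\mathrm e}{2n}\Bigr)^{\tau}\le2^{-4n^2},
\]
using $n\ge3$. An affine subspace of dimension $d$ is spanned by $d+1$ points.
Hence there are at most $(n+1)^2\,2^{n(n+2)}<2^{4n^2}$ pairs $L_1,L_2$, and some
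choice of $h_1,\dots,h_n$ satisfies (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Number the coordinates so that $\lambda_i:=\lambda([i])\le w$ for all $i$. The
definition of $\lambda$ also gives $\lambda_i\le m-i$.

\smallskip\noindent\textbf{The parity checks.}
We use a minimal-span basis~\cite{KS}. For a nonzero row vector, call its first
and last nonzero positions its \emph{start} and \emph{end}. Choose a basis of the
row space of $H$ that minimises the sum of end minus start. Its starts are
distinct: if two rows had the same start, the one ending no earlier could be
shortened by adding a multiple of the other. Symmetrically, its ends are distinct.

Consequently the vectors of the row space that vanish outside $S=[i]$ are spanned
by the basis rows with end at most $i$. Those that vanish on $S$ are spanned by
the basis rows with start above $i$. These two spaces have dimensions
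$\rk H-\rk H_{\bar S}$ and $\rk H-\rk H_S$. Call the remaining basis rows
\emph{open at $i$}. There are exactly $\lambda_i$ of them.

\smallskip\noindent\textbf{The memory.}
Let $d=\max(0,rw-k)$ and $j=\lceil d/(2r)\rceil\le m$. Let $J$ be the set of the
last $j$ blocks. The program is a union with one branch for each value $x_J$ of
these blocks, so it has $q^{2j}\le q^22^d$ branches. A branch first tests that the
blocks in $J$ have the value $x_J$. From then on it may overwrite them.

Let $W_i$ consist of the fresh variables and the variables of the blocks in $J$
with index above $i$. Then $|W_i|=k+2r\min(j,m-i)$. This is at least $rw$ if
$j\le m-i$, and at least $r(m-i)$ otherwise. In both cases $|W_i|\ge r\lambda_i$.

\smallskip\noindent\textbf{The steps.}
A branch performs steps $i=1,\dots,m$, where step $i$ is a union over the $q$
values of $z_i$. Let $x$ be the initial state. After step $i$ we maintain the
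following:
\begin{itemize}
\item each block $l\le i$ holds $\sigma_{z_l}(x_l)$, and each block $l>i$ outside
  $J$ holds $x_l$;
\item for each basis row $h$ open at $i$, the sum $\sum_{l\le i}h_lz_l$ is stored
  in $r$ variables of $W_i$, whose positions depend only on $h$ and $i$;
\item the run has passed all its tests iff $\sum_l h_lz_l=0$ for every basis row
  $h$ with end at most $i$.
\end{itemize}
For a fixed $z_i$, step $i$ does the following.
\begin{enumerate}
\item If a row $h$ ends at $i$, test that its stored sum equals the constant
  $h_iz_i$, and release its variables. If $h$ also starts at $i$, its sum is $0$
  and the test is $\top?$ or $\bot?$.
\item For each row $h$ open at both $i-1$ and $i$, add the constant $h_iz_i$ to
  its sum by flipping bits.
\item Copy any stored bits that lie in block $i$ to unoccupied variables of $W_i$.
  If a row $h$ starts at $i$ and is open at $i$, write $h_iz_i$ to unoccupied
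  variables of $W_i$. There is room because $|W_i|\ge r\lambda_i$.
\item If $i\notin J$, apply $\sigma_{z_i}$ to block $i$ as in
  Lemma~\ref{lem:short}. If $i\in J$, assign the constant $\sigma_{z_i}(x_i)$ to
  block $i$.
\end{enumerate}
After step $m$, set all fresh variables to false. By the invariant, the successful
runs from $x$ end exactly in the states $\sigma_z(x)$ with $z\in C$. Each step has
length $O(q(rm+r^2))$, so a branch has length $O(qr^2m^2)$. The whole program has
length $O(q^3r^2m^2)\cdot2^d$, and $2^d=\max(1,q^w/2^k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pw}]
Let $G$ have vertex set $D$ and edge set $E$, and let $N$ be its $E\times D$
incidence matrix. Then $H=(N\mid I)$ is a parity check matrix of $C_G$, of rank
$|E|$. For a set $S$ of coordinates, eliminating with the identity columns gives
\[
 \rk H_S=|E\cap S|+\rk N[E\setminus S,\,D\cap S].
\]
Together with the same equation for $\bar S$, this yields
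\[
 \lambda(S)=\rk N[E\setminus S,\,D\cap S]+\rk N[E\cap S,\,D\setminus S].
\]
Let $G'$ be obtained by subdividing every edge of $G$ once, so that its vertices
are the coordinates. In $G'$, the set $\partial S$ consists of the indices of the
nonzero columns of the first matrix and of the nonzero rows of the second. Hence
$\lambda(S)\le|\partial S|$.

Every row and column of $N$ has at most $\Delta$ nonzero entries. In a submatrix
of rank $t$, each nonzero row has a nonzero entry in one of $t$ basis columns, so
there are at most $\Delta t$ nonzero rows. The same holds for columns. Hence
$|\partial S|\le\Delta\lambda(S)$, and Kinnersley's theorem gives
$\pw(G')/\Delta\le w\le\pw(G')$.

Finally, $\pw(G)\le\pw(G')$ because $G$ is a minor of $G'$. Conversely, take a
path decomposition of $G$. For each edge, choose an original bag containing both
its ends, and insert next to it a copy enlarged by the subdividing vertex. This
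shows $\pw(G')\le\pw(G)+1$.
\end{proof}

\end{document}
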